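# How high is very high voltage? A doubly exponential threshold for the optimal DC power flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans proved that, under compatibility and linear independence hypotheses, the optimal power flow of a direct current network is the sum of a power series when the reference voltage is high enough. We determine how high it must be in the worst case. We construct networks with $n$ nodes, unit admittances, unit loads, two generators and two voltage bounds that satisfy these hypotheses, and whose active set changes exponentially many times beyond a voltage doubly exponential in $n$. For rational data of bounded size, both orders of growth are optimal. On networks of the same kind, it is NP-hard to distinguish a threshold at most exponential in $n$ from one that is doubly exponential in $n^\eta$, for any fixed $0<\eta<1$.

**Key-words:** Direct current networks, parametric optimization, analytic expansions, active constraints, lower bounds.

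**AMS subject classifications.** 90C31, 90C60, 14P10

## 1. Introduction.

The optimal direct current (DC) power flow problem asks for the voltages that minimize the losses of a resistive network, subject to bounds on voltages and injected powers. Bonnans [6] studied it for a reference voltage of order $1/\sqrt\varepsilon$. Under two hypotheses, (H1) and (H2) below, he showed that the scaled solution is the sum of a power series for small $\varepsilon$. His proof gives no estimate of the range of validity of this series, and this range is our subject.

One might expect a moderate voltage to suffice. For the power flow equation alone, a contraction argument gives an explicit condition involving only the sizes of the loads and impedances [5]. The optimization problem behaves very differently. We exhibit networks satisfying (H1) and (H2) whose solution is unique for $\varepsilon\le c/n$, and whose series converges to a feasible point for $0<\varepsilon<1/14$. Nevertheless, the solution fails to be analytic at $2^{cn}$ points smaller than $2^{-2^{cn}}$. We prove matching upper bounds for rational data. We also show that, unless P = NP, no polynomial time test separates networks with a very short range of validity from those whose series is valid up to $2^{-n}$.

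Exponentially many breakpoints are known in parametric linear and quadratic programming [13], [9]. There the breakpoints are rational numbers of polynomial bit size, so none is doubly exponentially small. In general polynomial optimization, such numbers are obtained by writing repeated squarings as constraints (see e.g. [3]). Here we cannot choose the equations, and the only inequality constraints are two bounds on voltages. Hardness results for power networks, such as [4], [12], concern feasibility with alternating current, while many DC problems have an exact convex relaxation [8]. Our examples reduce to minimizing a strictly convex function of two variables over a polygon. We know of no earlier lower bound on the voltage required by the theorem of [6].

We borrow several ideas. The four-node pattern of section 5 is the parity gadget of Cai, Fürer and Immerman [7]. We use it to multiply differences of voltages, in the spirit of Gilbert's multiplier [10]. Encoding satisfiability in a univariate polynomial goes back to Plaisted [15] and, with Chebyshev polynomials, to Perrucci and Sabia [14]. The upper bound is a standard use of effective real algebraic geometry, comparable to the study of the central path in [2]. Our main contribution is to show that a lightly loaded network of identical consumers evaluates any arithmetic program with controlled error, and that the optimizer detects the sign of the result.

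Section 2 defines the threshold, and section 3 collects two tools. In section 4 we solve the optimization problem for a class of networks, up to the sign of one scalar function. Section 5 shows how to prescribe this function. The three theorems are proved in section 6 and interpreted in section 7.

**Table of notations**

- $\mathcal S=\{1,\dots,n\}$: nodes other than the reference node $0$,
- $Y_{kl}$: admittance of the line $kl$,
- $Z$: the $n\times n$ matrix defined by $(Zu)_k=\sum_l Y_{kl}(u_k-u_l)$, with $u_0=0$,
- $V^R$: scaled reference voltage,
- $\|\cdot\|$: maximum norm, and associated matrix norm,
- $\xi=\varepsilon^2/2312$.

The letters $c,C$, with or without indices, denote positive absolute constants. The constants implied by $O(\cdot)$ are absolute as well.

## 2. Setting of the problem.

Networks are assumed to be connected, so that $Z$ is positive definite. After scaling and elimination of the powers, the problem of [6] with reference voltage $V^R/\sqrt\varepsilon$, where $V^R>0$, reads

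$$(\mathcal P_\varepsilon)\qquad \begin{cases}\displaystyle \operatorname{Min}_V\ \tfrac12\sum_{k<l}Y_{kl}(V_k-V_l)^2;\qquad V_0=V^R;\\[2mm] \displaystyle V_k\neq0,\quad V^\flat_k\le V_k\le V_k^\sharp,\quad \varepsilon P^\flat_k\le V_k\sum_lY_{kl}(V_k-V_l)\le\varepsilon P_k^\sharp,\quad k\in\mathcal S.\end{cases}$$

Bounds may be infinite. Setting $V=V^R+\varepsilon u$ and letting $\varepsilon\downarrow0$ leads to

$$(SP)\qquad \operatorname{Min}_u\ \tfrac12u^tZu;\quad P^\flat\le V^RZu\le P^\sharp;\quad u_k\ge0\text{ if }V^\flat_k=V^R;\quad u_k\le0\text{ if }V_k^\sharp=V^R.$$

Two equal power bounds count as one equality constraint. The hypotheses of [6] are:

(H1) $V_k^\flat\le V^R\le V_k^\sharp$ and $V_k^\flat<V_k^\sharp$ for all $k\in\mathcal S$.

(H2) $(SP)$ is feasible, and the constraints active at its solution have linearly independent gradients.

THEOREM 2.1 ([6, Theorems 6.2 and 6.4]). *Under (H1) and (H2), there is a convergent power series $\hat V(\varepsilon)$ whose sum is the unique solution of $(\mathcal P_\varepsilon)$ for all small $\varepsilon>0$.*

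The *threshold* $\varepsilon^*$ is the supremum of the numbers $\bar\varepsilon$ such that, for $0<\varepsilon<\bar\varepsilon$, the series $\hat V(\varepsilon)$ converges and its sum is the unique solution of $(\mathcal P_\varepsilon)$.

A number $\varepsilon_0>0$ is a *breakpoint* if the problem has a unique solution $V^\varepsilon$ for all $\varepsilon$ near $\varepsilon_0$, and $\varepsilon\mapsto V^\varepsilon$ is not analytic at $\varepsilon_0$. Every breakpoint is an upper bound for $\varepsilon^*$.

## 3. Mathematical tools.

The first tool is a special case of effective quantifier elimination.

THEOREM 3.1 ([1, Theorem 14.16]). *Consider a prenex formula over $\mathbb R$ with at most three free variables and at most two blocks of quantifiers, of sizes $k_1,k_2$ (set $k_2=1$ if there is one block). Assume that it involves at most $s$ integer polynomials, of degree at most $\delta\ge2$, with coefficients of bit size at most $\tau$. Then it is equivalent to a quantifier-free formula involving $(s\delta)^{O(k_1k_2)}$ integer polynomials, of degree $\delta^{O(k_1k_2)}$ and bit size $\tau\delta^{O(k_1k_2)}$.*

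The second tool is a model of computation. A *program* has registers $R_1,\dots,R_r$, each initialized to $1$ or to the indeterminate $\xi$. It consists of $L\ge1$ instructions of the forms

$$R_i\leftarrow R_j,\qquad R_i\leftarrow R_j\pm R_k,\qquad R_i\leftarrow R_jR_k\qquad(j\ne k).$$

A squaring thus takes two instructions. The *output* $f\in\mathbb Z[\xi]$ is the final content of $R_1$.

Replacing every subtraction by an addition changes the content $p$ of a register into its *majorant* $\bar p$. This is a nonzero polynomial with nonnegative integer coefficients, which dominate the absolute values of those of $p$. By induction, after $l$ instructions,

$$\deg\bar p\le2^l,\qquad \bar p(1)\le2^{2^l-1}.\tag{1}$$

We shall use the polynomials $T_0(t)=t$, $T_{i+1}=T_i^2-2$. Another induction gives

$$T_i(2\cos\theta)=2\cos(2^i\theta),\qquad |T_i'|\le4^i\ \text{ on }[-2,2],\qquad \bar T_i(2)+1\le3^{2^i},\tag{2}$$

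where $\bar T_0(t)=t$ and $\bar T_{i+1}=\bar T_i^2+2$.

## 4. Study of uniform networks.

We call a network *uniform* if $V^R=1$, all lines have admittance $1$, and $\mathcal S$ consists of the following nodes.

- Two *generators*, denoted by $+$ and $-$, with no power bounds. Each is adjacent to node $0$ and to at least one consumer.
- A *junction* $*$, adjacent to the two generators only, with $P^\flat_*=P^\sharp_*=0$.
- A set $\mathcal C$ of *consumers*, with $P_k^\flat=P_k^\sharp=-1$. A consumer is either adjacent to node $0$, or is a *leaf*, whose only neighbor is a consumer adjacent to node $0$. No node carries two leaves.

The only voltage bounds are $V_+\le1$ and $V_*\le1$.

LEMMA 4.1. *A uniform network satisfies (H1) and (H2).*

*Proof.* (H1) is clear. The equalities of $(SP)$ prescribe $(Zu)_k$ for $k\in\mathcal C\cup\{*\}$. They are independent, and their solutions are parametrized by $(u_+,u_-)$. In these coordinates the inequalities read $u_+\le0$ and $u_++u_-\le0$. They are compatible and independent. □

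Write $V=1+\varepsilon u$, $z=(u_+,u_-)$ and $j=Zu$. The cost of $(\mathcal P_\varepsilon)$ is $\frac12\varepsilon^2u^tZu$, and its equality constraints become

$$j_k=-\frac1{1+\varepsilon u_k}\quad(k\in\mathcal C),\qquad u_*=\frac{z_++z_-}2.\tag{3}$$

LEMMA 4.2. *For complex $\varepsilon,z$ with $|\varepsilon|<1/14$ and $\|z\|<1$, system (3) has a unique solution $u(\varepsilon,z)$ with $\|u\|\le7$. It is analytic in $(\varepsilon,z)$, and real for real arguments.*

*Proof.* Let $G$ be the inverse of the principal submatrix $Z_{\mathcal C\mathcal C}$. It has nonnegative entries, by the maximum principle. The vector equal to $3$ on leaves and to $2$ on the other consumers is mapped by $Z_{\mathcal{CC}}$ to a vector with components at least $1$. Hence $\|G\|\le3$.

On $\mathcal C$, system (3) is equivalent to

$$u_{\mathcal C}=Hz-G\,\frac1{1+\varepsilon u_{\mathcal C}},\tag{4}$$

where division is componentwise and $H$ is the matrix of harmonic extension, so that $H\ge0$ and $\|H\|\le1$. The right-hand side maps the ball of radius $7$ into itself, with Lipschitz constant at most $12|\varepsilon|<6/7$. The iterates starting from $0$ are analytic, real for real arguments, and converge uniformly. □

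Let $j_\pm(\varepsilon)$ be the components of $Zu(\varepsilon,0)$ at the generators. These are the scaled currents delivered when both generators are held at the reference voltage. Set

$$\Delta(\varepsilon):=j_+(\varepsilon)-j_-(\varepsilon).$$

LEMMA 4.3. *There exists $c_0$ such that, for every uniform network and $0<\varepsilon\le c_0/n$:*

(i) *$(\mathcal P_\varepsilon)$ has a unique solution $V^\varepsilon$.*

(ii) *If $\Delta'(\varepsilon)\ge0$, then $V^\varepsilon=1+\varepsilon u(\varepsilon,0)$, so that $V^\varepsilon_+=1$. If $\Delta'(\varepsilon)<0$, then $V_+^\varepsilon<1$.*

*Moreover, if $\Delta'$ is positive at one point of $(0,c_0/n]$ and negative at another, there is a breakpoint strictly between them.*

*Proof.* (i) Split a solution of (3) into the harmonic extension of $z$ and a vector supported on $\mathcal C$. These two parts are orthogonal for $Z$, whence

$$u^tZu=q(z)+j_{\mathcal C}^tGj_{\mathcal C}.\tag{5}$$

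Here $q$ is a quadratic form, and $q(z)\ge z_+^2+z_-^2$ because the generators are adjacent to node $0$.

The point $u(\varepsilon,0)$ is feasible, and the value of (5) there is at most $12n$. Let $u$ be feasible with no larger cost. Every node is within two lines of node $0$, so $\|u\|^2\le24n$, and $\varepsilon\|u\|\le1/2$ if $c_0$ is small. By (4), $\|u\|\le\|z\|+6$. Therefore $|j_k+1|\le2\varepsilon(\|z\|+6)$ on $\mathcal C$. Comparing (5) at $u$ and at $u(\varepsilon,0)$, we get

$$\|z\|^2\le O(n\varepsilon)(\|z\|+6).$$

For small $c_0$ this gives $\|z\|<1/2$, and so $u=u(\varepsilon,z)$.

The problem is thus equivalent to minimizing $\Lambda(z):=\frac12u(\varepsilon,z)^tZu(\varepsilon,z)$ over the polygon

$$\|z\|\le1/2,\qquad z_+\le0,\qquad z_++z_-\le0.$$

On the complex polydisc $\|z\|<1$, the last term of (5) differs from a constant by $O(n\varepsilon)$. By Cauchy's inequalities, its second derivatives are $O(n\varepsilon)$ for $\|z\|\le1/2$. Hence $\Lambda$ is strictly convex on the polygon if $c_0$ is small. This proves (i).

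(ii) Fix $a\in\{+,-\}$. At $z=0$, put $w=\partial u/\partial z_a$, $\dot u=\partial u/\partial\varepsilon$ and $\omega_k=(1+\varepsilon u_k)^{-2}$. Differentiating (3) gives

$$(Zw)_k=\varepsilon\omega_kw_k,\qquad (Z\dot u)_k=\omega_k(u_k+\varepsilon\dot u_k),\qquad k\in\mathcal C.$$

Both $u$ and $\dot u$ vanish outside $\mathcal C$, and $(Z\dot u)_*=0$. The identity $w^tZ\dot u=\dot u^tZw$ therefore reduces to $j_a'(\varepsilon)=-\sum_{\mathcal C}\omega_ku_kw_k$. Consequently

$$\partial_a\Lambda(0)=u^tZw=\varepsilon\sum_{k\in\mathcal C}\omega_ku_kw_k=-\varepsilon j_a'(\varepsilon).\tag{6}$$

By (4), $u<0$ on $\mathcal C$. Also $w_{\mathcal C}=He_a+\varepsilon G\operatorname{diag}(\omega)w_{\mathcal C}$, where $e_a$ is a basis vector, and the Neumann series shows that $w_{\mathcal C}\ge He_a$. The vector $He_a$ is nonnegative and nonzero. Thus $\partial_a\Lambda(0)<0$.

The stationarity equations at $z=0$ determine the multipliers. That of $z_++z_-\le0$ is $-\partial_-\Lambda(0)>0$. By (6), that of $z_+\le0$ is

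$$\partial_-\Lambda(0)-\partial_+\Lambda(0)=\varepsilon\Delta'(\varepsilon).$$

By convexity, $z=0$ is optimal iff $\Delta'(\varepsilon)\ge0$. Since $\partial_-\Lambda(0)<0$, the minimum of $\Lambda$ over the edge $z_+=0$ is attained only at $z=0$. So $z_+<0$ at the solution when $\Delta'(\varepsilon)<0$. This proves (ii).

Finally, suppose that $\Delta'$ has opposite signs at the ends of an interval. Then $V^\varepsilon_+-1$ vanishes identically near one end and is negative near the other. It cannot be analytic on the open interval. □

## 5. Networks that evaluate a program.

We associate a uniform network with each program. A *wire* $v$ is a pair of nodes $v^+,v^-$, and it carries the signal

$$x_v:=\tfrac12(u_{v^+}-u_{v^-}).$$

A *gate* $(a,b\to v)$ of sign $s\in\{-1,1\}$ involves three distinct wires. It consists of four new consumers, indexed by the triples $(\alpha,\beta,\sigma)\in\{-1,1\}^3$ such that $\alpha\beta\sigma=-s$. The node $(\alpha,\beta,\sigma)$ is joined to $a^\alpha$, $b^\beta$, $v^\sigma$ and $0$. This graph is symmetric in the three wires, and the arrow only records the intended direction of computation. Signs are $+1$ unless otherwise stated.

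For each level $l=0,\dots,L$ and each register $i$, create three wires $A_i^l,B_i^l,R_i^l$. Their nodes are consumers joined to node $0$. The wires $A,B$ will represent the constant $1$. Then proceed as follows.

1. Call $A_i^0$ and $B_i^0$ *seeds*. If register $i$ starts at $1$, then $R_i^0$ is also a seed. Otherwise add the gate $(A_i^0,B_i^0\to R_i^0)$. For each seed $v$, attach a leaf to $v^-$.

2. For $l<L$ and all $i$, add $(A_i^l,B_i^l\to A_i^{l+1})$ and $(A_i^l,B_i^l\to B_i^{l+1})$. If instruction $l+1$ does not write to register $i$, add $(R_i^l,A_i^l\to R_i^{l+1})$.

3. If instruction $l+1$ is $R_i\leftarrow R_j$, add $(R_j^l,A_j^l\to R_i^{l+1})$. If it is $R_i\leftarrow R_j\pm R_k$, add this gate and also $(R_k^l,A_k^l\to R_i^{l+1})$, the latter with sign $\pm1$. If it is $R_i\leftarrow R_jR_k$, add $(R_j^l,R_k^l\to R_i^{l+1})$.

4. Let the two generators form a wire $o$, and join them to the junction and to node $0$. Add $(R_1^L,A_1^L\to o)$ with sign $-1$.

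5. Each wire $v\ne o$ now belongs to $r_v\le5$ gates. To each of its two nodes attach $3(5-r_v)$ new *padding* consumers, each joined to that node and to node $0$.

The result is a uniform network with $6L\le n=O(rL)$, constructible in polynomial time. All nodes of $\mathcal S$ have degree at most $17$.

In this section $u=u(\varepsilon,0)$, so that $x_o=0$. The parameter $\varepsilon$ is complex, with $0<|\varepsilon|\le c$. Set

$$X_v:=\varepsilon^2x_v/136.$$

We denote by $\gamma$ any factor of the form $1+O(|\varepsilon|)$, possibly different at each occurrence.

LEMMA 5.1. *For each wire $v\ne o$,*

$$X_v=\gamma\,\xi\,\mathbf 1_{\{v\text{ is a seed}\}}+\sum_{g\ni v}\gamma\,s_gX_aX_b.\tag{7}$$

*The sum is over all gates $g$ containing $v$. Here $s_g$ is the sign of $g$, and $a,b$ are its other two wires. In addition,*

$$\Delta(\varepsilon)=\gamma\,X_{R_1^L}X_{A_1^L}/\xi.\tag{8}$$

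*Proof.* Consider a consumer of degree $m\in\{2,4\}$, and let $y$ be the sum of the values of $u$ at its neighbors. Its own value $\varphi$ satisfies

$$m\varphi-y=-1/(1+\varepsilon\varphi).$$

For $|y|<50$ and small $|\varepsilon|$, the contraction principle gives a unique solution $\varphi_m(y)$ of modulus at most $52$, analytic in $y$. Differentiating twice, we obtain, uniformly in $y$,

$$\varphi_m'=\frac1{m-\varepsilon(1+\varepsilon\varphi_m)^{-2}}=\frac\gamma m,\qquad \varphi_m''=-\frac{2\varepsilon^2(\varphi_m')^3}{(1+\varepsilon\varphi_m)^3}=-\frac{2\gamma\varepsilon^2}{m^3}.$$

Take a gate of sign $s$ on the wires $a,b,v$, and let $y$ be half the sum of $u$ over their six nodes. The gate nodes adjacent to $v^+$ and to $v^-$ have total values that differ by

$$S=\sum_{\alpha\beta\sigma=-s}\sigma\,\varphi_4(y+\alpha x_a+\beta x_b+\sigma x_v).$$

Regard $y,x_a,x_b,x_v$ as independent variables, with $|y|\le21$ and the others of modulus at most $7$. Then $\partial S/\partial x_v=\sum\varphi_4'=\gamma$, while for $x_v=0$,

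$$S=-s\sum_{\alpha,\beta}\alpha\beta\,\varphi_4(y+\alpha x_a+\beta x_b)=-s\,x_ax_b\iint_{[-1,1]^2}\varphi_4''(y+t_1x_a+t_2x_b)\,dt_1dt_2.$$

It follows that

$$S=\gamma x_v+\gamma s\,\frac{\varepsilon^2}8x_ax_b.\tag{9}$$

Now subtract equation (3) at $v^-$ from equation (3) at $v^+$. The right-hand sides differ by $O(|\varepsilon|)x_v$. On the left we find the following terms.

- Leaving aside a possible leaf, both nodes have degree $16-r_v$. This gives $2(16-r_v)x_v$.
- Each gate gives $-S$.
- Each of the $3(5-r_v)$ pairs of padding nodes gives $\varphi_2(u_{v^-})-\varphi_2(u_{v^+})=-\gamma x_v$.
- A leaf $k$ gives $u_k-u_{v^-}=-1/(1+\varepsilon u_k)=-\gamma$.

Since $2(16-r_v)-r_v-3(5-r_v)=17$, we get

$$17\gamma x_v=\gamma\mathbf 1_{\{v\text{ is a seed}\}}+\frac{\varepsilon^2}8\sum_{g\ni v}\gamma s_gx_ax_b.$$

This is (7), because $136=8\cdot17$ and $2312=17\cdot136$. Finally, $u$ vanishes at the generators and at the junction, so that $\Delta=-S$ for the last gate. Formula (9) with $x_o=0$ and $s=-1$ gives (8). □

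Equation (7) has no additive error term, which is what allows it to carry extremely small signals. However, each gate also acts backward on its inputs. We now bound this effect.

LEMMA 5.2. *Let $f$ be the output of the program, $d=2^L$ and $D=2d-1$. For complex $\varepsilon$ with $0<|\varepsilon|\le c/d$,*

$$\Delta(\varepsilon)=\xi^D\big(f(\xi)+E(\varepsilon)\big),\qquad |E(\varepsilon)|\le Cd\,|\varepsilon|\,\bar f(|\xi|).$$

*Proof.* For a wire $v$ of level $l$, set $d_v=2^l$. If $v=R_i^l$, let $p_v$ be the content of register $i$ after $l$ instructions. Otherwise let $p_v=\bar p_v=1$. Define

$$F_v=\xi^{d_v}p_v(\xi),\qquad \bar F_v=|\xi|^{d_v}\bar p_v(|\xi|).$$

For a seed, $F_v=\xi$. For the other wires, $F_v=\sum s_gF_aF_b$ and $\bar F_v=\sum\bar F_a\bar F_b$, the sums being over the gates directed to $v$. By (1),

$$|F_v|\le\bar F_v,\qquad|\xi|^{2d_v}\le\bar F_v\le(2|\xi|)^{d_v}.\tag{10}$$

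Fix $\varepsilon$, and freeze the factors $\gamma$ of (7) at their actual values. They satisfy $|\gamma-1|\le\delta:=C|\varepsilon|$. The right-hand side of (7), with $X_o=0$, is now a polynomial map $\Phi$ having $X$ as a fixed point.

Set $\kappa=1+\delta+|\varepsilon|\le2$. Put $e_v=1$ for seeds and $e_v=4d_v-1$ for the other wires $v\ne o$. Then $e_a+e_b+1\le e_v$ for each gate $(a,b\to v)$ with $v\ne o$. We claim that $\Phi$ maps the closed set

$$\mathcal K=\{W:\ |W_v-F_v|\le(\kappa^{e_v}-1)\bar F_v\ \text{ for all }v\neq o\}$$

into itself.

Let $W\in\mathcal K$. The seed term of $\Phi(W)_v$, or the sum of the terms from gates directed to $v$, differs from $F_v$ by at most $((1+\delta)\kappa^{e_v-1}-1)\bar F_v$.

The remaining terms come from gates $(v,b\to v')$, and vanish if $v'=o$. Otherwise (10) gives

$$|W_b|\le(32|\xi|)^{d_v},\qquad |W_{v'}|\le(32|\xi|)^{2d_v}.$$

When $v'$ has level $0$, the second inequality follows instead from $\bar F_{v'}=|\xi|^2$. There are at most five such terms, each with coefficient of modulus at most $2$. Their sum is therefore bounded by

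$$10\,(32^3|\xi|)^{d_v}|\xi|^{2d_v}\le|\varepsilon|\,\bar F_v,$$

since $32^3|\xi|\le|\varepsilon|/10$ for small $|\varepsilon|$. As $(1+\delta)\kappa^{e_v-1}+|\varepsilon|\le\kappa^{e_v}$, the claim is proved.

On the ball $\|W\|\le1/40$, the map $\Phi$ has Lipschitz constant at most $1/2$. For small $|\varepsilon|$ this ball contains $\mathcal K$, and also $X$, because $|x_v|\le7$. So $\Phi$ has a fixed point in $\mathcal K$, and this point is $X$. By (8),

$$|\Delta(\varepsilon)-\xi^Df(\xi)|\le(\kappa^{8d}-1)|\xi|^D\bar f(|\xi|).$$

Finally, $\kappa^{8d}-1=O(d|\varepsilon|)$ for $|\varepsilon|\le c/d$. □

LEMMA 5.3. *There exist $c_1\le c_0$ and $C_1$ such that, for real $0<\varepsilon\le c_1/(n+d)$,*

$$\left|\frac{\varepsilon\Delta'(\varepsilon)}{2D\xi^D}-f(\xi)-\frac{\xi f'(\xi)}D\right|\le C_1d\,\varepsilon\,\bar f(\xi).\tag{11}$$

*Proof.* The function $E$ is analytic for small $\varepsilon\neq0$, and the expression to be bounded is $E+\varepsilon E'/(2D)$. Consider the disc of center $\varepsilon$ and radius $\varepsilon/(2d)$. Since $\deg\bar f\le d$, the quantity $\bar f(|\xi|)$ is at most $(1+1/(2d))^{2d}\le3$ times its value at the center. Lemma 5.2 and Cauchy's inequality give $|\varepsilon E'|=O(d^2\varepsilon\bar f(\xi))$, and (11) follows. □

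## 6. Range of validity of the expansion.

We begin with the example.

THEOREM 6.1. *For every large enough integer $m$, there is a uniform network with $n=O(m)$ nodes, all of degree at most $17$ except the reference node, such that:*

(i) *(H1) and (H2) hold, and $(\mathcal P_\varepsilon)$ has a unique solution for $0<\varepsilon\le c_0/n$.*

(ii) *The series $\hat V$ converges for $|\varepsilon|<1/14$, and its sum is feasible for $0<\varepsilon<1/14$.*

(iii) *In the interval $(0,2^{-2^m})$, the bound $V_+\le1$ alternates at least $2^m$ times between being active and inactive, and there are at least $2^m$ breakpoints. In particular, $\varepsilon^*<2^{-2^m}$.*

*Proof.* Set $K=2^{2^{m+5}}$, $t=K\xi$ and $f(\xi)=T_{m+2}(t)$. By repeated squaring, $f$ is the output of a program with $O(1)$ registers and $L=O(m)$ instructions, with majorant $\bar T_{m+2}(t)$. Take the associated network. Lemmas 4.1 and 4.3 give (i).

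Since $f(0)=2$, estimate (11) shows that $\Delta'(\varepsilon)>0$ for all small $\varepsilon>0$. Hence $\hat V$ is the Taylor series of $1+\varepsilon u(\varepsilon,0)$, and Lemma 4.2 gives (ii).

For $0<t\le2$ we have

$$\varepsilon\le68/\sqrt K=68\cdot2^{-2^{m+4}}.$$

For large $m$, this is less than both $2^{-2^m}$ and $c_1/(n+d)$. By (2), $\bar f(\xi)\le2^{2^{m+3}}$. Since $d=2^{O(m)}$, the right-hand side of (11) is less than $1$ for large $m$.

Now consider the points

$$t_i=2\cos(\pi i/2^{m+2})\in(0,2),\qquad 1\le i<2^{m+1}.$$

By (2), $f=2(-1)^i$ and $f'=0$ at the corresponding values of $\xi$. So $\Delta'$ has the sign of $(-1)^i$ there. Lemma 4.3 yields $2^{m+1}-2\ge2^m$ alternations and as many breakpoints. □

No network with small rational data behaves essentially worse.

THEOREM 6.2. *Assume that (H1) and (H2) hold, and that all finite data are rational, with numerators and denominators of at most $\tau$ bits. Then*

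$$\varepsilon^*\ge2^{-\tau2^{Cn}},$$

*and there are at most $2^{Cn}$ breakpoints in $(0,+\infty)$.*

*Proof.* We call an integer polynomial *moderate* if it has degree $2^{O(n)}$ and bit size $\tau2^{O(n)}$.

For $k\in\mathcal S$, let $\mathcal E_k$ be the set of triples $(\varepsilon,y,x)$ such that $(\mathcal P_\varepsilon)$ has a feasible point with cost $y$ and $V_k=x$. Express the inequalities with squared slack variables, and each condition $V_l\ne0$ by an equation $V_lW_l=1$. Summing the squares of all equations, we describe $\mathcal E_k$ by one equation of degree at most four with $O(n)$ existential variables. After clearing denominators, its bit size is $O(n^2\tau)$. By Theorem 3.1, $\mathcal E_k$ is described without quantifiers by $2^{O(n)}$ moderate polynomials.

The values of $V_k$ at optimal solutions form the set

$$\mathcal G_k=\big\{(\varepsilon,x):\ \exists y\ \forall y',x'\ \big[(\varepsilon,y,x)\in\mathcal E_k\ \text{ and }\ \big((\varepsilon,y',x')\in\mathcal E_k\Rightarrow y'\ge y\big)\big]\big\}.$$

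This formula has five variables. A second application of Theorem 3.1 describes all the sets $\mathcal G_k$ by a family $\mathcal F$ of $2^{O(n)}$ nonzero moderate polynomials. We include the polynomial $x$ in $\mathcal F$.

Let $Q(\varepsilon,x)$ be the square-free part of the product of $\mathcal F$. It is moderate, by the classical bound on the coefficients of a factor [11, Proposition B.7.3]. The resultant $R(\varepsilon)$ of $Q$ and $\partial Q/\partial x$ with respect to $x$ is then moderate and nonzero. Where $R(\varepsilon)\ne0$, the polynomial $Q(\varepsilon,\cdot)$ has full degree and simple roots.

Let $I\subset(0,+\infty)$ be an open interval without roots of $R$. Over $I$, the real roots of $Q(\varepsilon,\cdot)$ form disjoint analytic graphs. Each member of $\mathcal F$ has constant sign on each graph and on each band that they delimit. So $\mathcal G_k$ is, over $I$, a union of graphs and bands. If the solution is unique at one point of $I$, then each $\mathcal G_k$ is a single graph, and the solution is unique and analytic throughout $I$. Breakpoints are therefore roots of $R$, which bounds their number.

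By Cauchy's bound on roots, $R$ has no complex root with $0<|\varepsilon|<\rho$, for some $\rho\ge2^{-\tau2^{O(n)}}$. By Theorem 2.1 and the preceding paragraph, the solution is unique and analytic on $(0,\rho)$, and $Q(\varepsilon,\hat V_k(\varepsilon))=0$ near $0$. As a root of $Q$, the function $\hat V_k$ can be continued along every path in the punctured disc of radius $\rho$. Since it is holomorphic near $0$, its monodromy is trivial, and it extends holomorphically to the whole disc. The series thus converges for $|\varepsilon|<\rho$. Its sum equals the solution on $(0,\rho)$ by the identity theorem. □

One could still hope to recognize efficiently the networks with a very small threshold. Our last theorem excludes this, unless P = NP.

THEOREM 6.3. *Fix $0<\eta<1$. For uniform networks in which all nodes except the reference node have degree at most $17$, it is NP-hard to distinguish the case $\varepsilon^*\le2^{-2^{n^\eta}}$ from the case $\varepsilon^*\ge2^{-n}$.*

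*Proof.* We reduce from 3-SAT. Consider a formula with $\nu$ variables and $\mu\ge1$ clauses, each on three distinct variables. We may assume that $N=\nu+\mu$ is large.

*Step 1: a univariate polynomial.* Associate $2-y_i$ with the $i$-th variable and $2+y_i$ with its negation. Let $g(y)$ be the sum, over the clauses, of the products of their three factors. At a vertex of $[-2,2]^\nu$, with $2$ meaning true, $g$ is $64$ times the number of violated clauses. On this cube, $g$ is affine in each variable and has Lipschitz constant at most $48\mu$. Set $p=11+\lceil\log_2\mu\rceil$ and

$$h(t)=g\big(T_p(t),T_{2p}(t),\dots,T_{\nu p}(t)\big)-32.$$

By (2), $|h'|\le48\mu\,4^{\nu p}$ on $[0,2]$. If the formula is unsatisfiable, then $h\ge32$ on $[0,2]$.

If it is satisfiable, write a satisfying vertex as $y_i=2(-1)^{b_i}$, with $b_i\in\{1,2\}$. Put

$$t_0=2\cos\theta,\qquad\theta=\pi\Big(\frac12-\sum_{i=1}^\nu b_i2^{-ip}\Big).$$

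Then $0<t_0\le1/2$. Modulo $2\pi$, the angle $2^{ip}\theta$ is within $4\pi2^{-p}$ of $-\pi b_i$. Hence $|T_{ip}(t_0)-y_i|\le8\pi2^{-p}$, and

$$h(t_0)\le384\pi\mu\,2^{-p}-32\le-31.$$

*Step 2: the network.* The polynomial $h$ is computed from $1$ and $t$ with $O(N)$ registers and $\ell=O(N^2)$ instructions. Let $M=2^{\ell+2}$. By (1),

$$\bar h(t)\le t^{M/2}\le t^M/4\qquad\text{for }t\ge2.\tag{12}$$

Fix an integer $e\ge3$ with $\eta(1+1/e)<1$, and set

$$k=N^e,\qquad K=2^{2^k},\qquad t=K\xi,\qquad f(\xi)=h(t)+t^M.$$

This is the output of a program with $O(N)$ registers and $k\le L=O(k)$ instructions, whose majorant is $\bar h(t)+t^M$. The associated network is built in polynomial time, and $n=O(k^{1+1/e})$. For large $N$ we have $D\ge2^k\ge M$. The main term of (11) is

$$\psi(t):=f(\xi)+\frac{\xi f'(\xi)}D=h(t)+\frac{th'(t)}D+\Big(1+\frac MD\Big)t^M.$$

*Step 3: the sign of $\Delta'$.* Let $c_2=\min(c_1,1/(3C_1))$, and restrict $\varepsilon$ to $(0,c_2/(n+d)]$.

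If $t\ge2$, then $|h|\le\bar h$ and $|th'|\le2^\ell\bar h\le D\bar h$. By (12), $\psi(t)\ge t^M/2$, whereas the right-hand side of (11) is at most $5t^M/12$. So $\Delta'>0$.

If $0<t\le2$, then $\varepsilon\le68\cdot2^{-2^{k-1}}$, which lies in the allowed range for large $N$. We have $\bar f(\xi)\le2^{M+1}$, with $M=2^{O(N^2)}$, and $d=2^{O(k)}$. For large $N$, both the right-hand side of (11) and $|th'(t)|/D$ are therefore less than $1$.

Suppose that the formula is unsatisfiable. Then $\psi\ge31$ on $(0,2]$, so $\Delta'>0$ on the whole range. Lemmas 4.2 and 4.3 give

$$\varepsilon^*\ge c_2/(n+2^L)\ge2^{-n}$$

for large $N$, because $L\le n/6$.

Suppose that it is satisfiable. Then $\psi(t_0)\le-28$. Thus $\Delta'$ is negative for $t=t_0$ and positive for $t=2$. Lemma 4.3 provides a breakpoint between these values, and for large $N$,

$$\varepsilon^*\le68\cdot2^{-2^{k-1}}\le2^{-2^{n^\eta}}.\qquad\square$$

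## 7. Back to the physical problem.

The expansion of [6] is exact above the reference voltage $U^*=V^R/\sqrt{\varepsilon^*}$. For networks satisfying (H1) and (H2), with at most $n$ nodes and rational data of bounded bit size, we have shown that:

(a) the largest possible value of $U^*$ is $2^{2^{\Theta(n)}}$;

(b) the largest possible number of breakpoints is $2^{\Theta(n)}$, and exponentially many may lie beyond a doubly exponential voltage, with a single generator repeatedly leaving and regaining its voltage limit;

(c) unless P = NP, no polynomial time algorithm estimates $\log(2+U^*)$ within a polynomial factor.

**Concluding Remark.** These statements concern the exact validity of the expansion and the identification of the active constraints. They do not say that a truncated expansion is a poor numerical approximation. Our examples rely on exact symmetries, and their limit problem $(SP)$ lacks strict complementarity, which Theorem 2.1 does not require. They also use cycles and two voltage bounds. We do not know whether $U^*$ can be doubly exponential for trees, or in the elementary case of [6], where the voltages are unconstrained.
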